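# A Factor-(3/2 + ε) Approximation Algorithm for Budget-Constrained Auctions without Discounts

Claude

*Autonomous unpublished manuscript*

**Abstract.** An auctioneer who faces bidders with budgets can often raise more by charging a winner less than he bid. Many auctions forbid such discounts. With unit stocks, winner determination then becomes the generalized assignment problem with profits equal to sizes, for which the best known approximation factor has been barely below $e/(e-1)\approx1.582$ since 2006. We give a deterministic polynomial-time factor-$(3/2+\epsilon)$ algorithm for auctions without discounts. It allows multi-unit stocks, quantity limits on bids, and a laminar family of limits on groups of items. The algorithm rounds the configuration relaxation through a slot assignment in which the two leading slots of each bidder stay linked until only two alternatives remain. When group limits are allowed, the rounding is best possible: the integrality gap of the relaxation is exactly $3/2$ without discounts and exactly $4/3$ with them.

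**Keywords:** auctions, winner determination, generalized assignment, approximation algorithm, iterated rounding.

## 1 Introduction

When many assets are sold at once, a bidder may wish to bid on more than he can pay for. A budget-constrained auction lets him do so safely. He declares a budget along with his bids, and the auctioneer must respect it. Garg, Kumar and Pandit [11] began the study of approximate winner determination in this format and obtained a factor of 1.62. Their auctioneer may give *discounts*: if the accepted bids exceed the budget, the bidder pays only the budget.

They also singled out the variant in which an accepted bid must be paid in full. They noted that the method of Shmoys and Tardos [19] approximates it within a factor of 2, and suggested that discounts account for the better factor. The variant is the relevant one when the rules of a sale forbid price reductions. It is also a basic scheduling problem: given unrelated machines with deadlines, maximize the total processing time of the jobs that are completed.

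The two versions have since drawn apart. With discounts, the factor was improved in [2, 3], reached $4/3$ in the work of Chakrabarty and Goel [4] and Srinivasan [20], and was lowered by a further small constant by Kalaitzis [13].

Without discounts, the best guarantees we know of come from the generalized assignment problem (GAP). They are $e/(e-1)+\epsilon$, due to Fleischer et al. [9], and a minute improvement due to Feige and Vondrák [7]; see [21] for the current position. The same holds when all bidders who want an item bid the same amount. This is the multiple knapsack problem with assignment restrictions of Dawande et al. [6], for which Nutov et al. [18] obtained $e/(e-1)$. A factor of $3/2$ was known for certain instances with sizes 1 and 2 [1]. Algorithms for submodular welfare do not apply, because revenue without discounts is not submodular (consider bids $0.6,0.5,0.5$ and budget 1).

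In this paper we obtain a factor of $3/2+\epsilon$ for all auctions without discounts. Formally, the problem with $N$ bidders and $M$ items is the following integer program (IP1).

$$\max\ \sum_{i=1}^N\sum_{j=1}^M b_{i,j}x_{i,j}$$

subject to

$$\sum_{i=1}^N\sum_{j\in G}x_{i,j}\le Q_G\qquad G\in\mathcal G \tag{1}$$

$$\sum_{j=1}^M b_{i,j}x_{i,j}\le D_i\qquad i\in[1,N] \tag{2}$$

$$x_{i,j}\in\{0,1,\dots,q_{i,j}\} \tag{3}$$

Here $b_{i,j}\ge0$ is the bid of bidder $i$ per unit of item $j$, the integer $q_{i,j}$ is the most he will buy, and $D_i>0$ is his budget. The family $\mathcal G$ contains all single items and is *laminar*: any two members are nested or disjoint. The integer $Q_G$ is the stock of $G$. The model of [11] has single items only, and we call the constraints for larger sets *group limits*. All numbers are written in binary.

The factor $e/(e-1)$ arises when bidders draw bundles independently and then compete for items. We avoid this competition by giving each bidder unit *slots*, as in [19], and assigning items to slots. This creates a different difficulty: a bidder may be offered two large items that just fail to fit together. We therefore *link* his two leading slots and prescribe which items may occupy them together. A counting argument shows that a link need not be broken until only two of its alternatives survive. At that point each harmful combination is balanced by a helpful one.

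Slots were used for auctions with discounts by Kalaitzis et al. [14]. The counting follows the method of iterated rounding [15], and the rank arguments of Füredi [10] and Chan and Lau [5] for hypergraph matching. The weights in Section 3.6 are dual feasible functions of the kind used in bin packing [8]. The linked slots and their analysis are new, as far as we know.

Our analysis needs profits to equal sizes, so it does not improve the factor for general GAP. The matching lower bound concerns the relaxation and uses group limits. Without them, we show only that the gap lies between $5/4$ and $3/2$.

### 1.1 Paper Outline

Section 2 describes the algorithm. Section 3 constructs the slots and the link of a single bidder. Section 4 analyses the rounding. Appendix A contains the results on the integrality gap.

## 2 Our Algorithm

We may assume that $q_{i,j}=0$ whenever $b_{i,j}=0$ or $b_{i,j}>D_i$. A *bundle* of bidder $i$ is an integer vector $C$ with $0\le C_j\le q_{i,j}$ whose price $b_i(C)=\sum_j b_{i,j}C_j$ is at most $D_i$. The configuration relaxation LP1 is

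$$\max\sum_{i,C}b_i(C)\,y_{i,C}\quad\text{subject to}\quad\sum_C y_{i,C}\le1,\qquad\sum_{i,C}y_{i,C}\sum_{j\in G}C_j\le Q_G,\qquad y\ge0 .$$

**Lemma 1.** *A solution of LP1 with at least $1-\epsilon$ times the optimal value can be found in time polynomial in the input length and $1/\epsilon$.*

*Proof.* We use the standard argument of [9]. The dual has variables $u_i,\pi_G\ge0$ and minimizes $\sum_iu_i+\sum_GQ_G\pi_G$. For every bundle it requires $u_i\ge\sum_j(b_{i,j}-\sum_{G\ni j}\pi_G)C_j$. Maximizing the right side over $C$ is a bounded knapsack problem, which has a fully polynomial approximation scheme [16].

Add the constraint that the dual objective is at most $W$. Run the ellipsoid method [12], cutting whenever a $(1-\epsilon/2)$-approximate bundle violates its constraint. If a point is accepted, dividing $u$ by $1-\epsilon/2$ makes it dual feasible, so the optimum is at most $W/(1-\epsilon/2)$. If the system is declared empty, the polynomially many bundles found support a primal solution of value above $W$. Binary search on $W$ completes the proof. ∎

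Fix a solution $y$, and put $\bar x_{i,j}=\sum_Cy_{i,C}C_j$ and $V_i=\sum_jb_{i,j}\bar x_{i,j}$. The value of $y$ is $\sum_iV_i$.

A *plan* for bidder $i$ consists of slots $S_0,S_1,\dots$ and a link.

- A *slot* is a finite set of *pieces*. A piece $e$ has a length $|e|>0$ and carries either one unit of an item or nothing. The lengths in each slot add up to 1. Over all slots, the pieces carrying item $j$ have total length at most $\bar x_{i,j}$.
- The *link* is a length-preserving bijection between the pieces of $S_0$ and those of $S_1$. Two matched pieces form a *pair*.

An *outcome* is a choice of one piece $e_k$ from each slot $S_k$. We do not require $(e_0,e_1)$ to be a pair. The chosen units are offered to the bidder in slot order. A unit is *kept* if its bid fits in the remaining budget, and is otherwise *skipped* and left unsold. Let $v$ be the sum of the bids on the kept units.

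A *certificate* for a plan consists of a number $\omega(e)$ for each piece and a function $f$ on $S_0\times S_1$, such that

- **(P1)** $v\ge\sum_k\omega(e_k)+f(e_0,e_1)$ in every outcome;
- **(P2)** $\sum_e|e|\,\omega(e)\ge\frac23V_i$;
- **(P3)** $f(e,g')+f(e',g)\ge0$ for any two pairs $(e,g)$ and $(e',g')$.

The two pairs in (P3) may coincide, so $f$ is nonnegative on pairs.

**Theorem 1.** *From any feasible solution of LP1, a plan with a certificate can be constructed for every bidder in polynomial time.*

Theorem 1 is proved in Section 3. Large stocks may lead to exponentially many slots. However, all but $M+3$ slots of a bidder will consist of a single piece, and we store only the number of these for each item.

Given the plans, we form a linear program LP2 with a variable $z_e\ge0$ for each piece. It maximizes $\sum_e\omega(e)z_e$ subject to three kinds of constraints:

- the variables in each slot add up to 1;
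- $z_e=z_g$ for each pair $(e,g)$;
- the pieces of bidder $i$ carrying item $j$ have total value at most $q_{i,j}$, and the pieces carrying items of $G\in\mathcal G$ have total value at most $Q_G$.

The sets of pieces in the last line form a laminar family. Slots with a single piece contribute only constants. The algorithm, shown in Figure 1, solves LP2 repeatedly and breaks one link at a time.

```
algorithm auction_without_discounts
begin
    Let y be the solution of LP1 given by Lemma 1
    Construct the plans and certificates, and form LP2
    loop
s1:     Let z be an optimal vertex of LP2
s2:     Delete every piece e with z_e = 0
        if no remaining link has at most two pairs, exit the loop
s3:     Choose such a link and remove its equations from LP2
s4:     if it has two pairs (e,g) and (e',g')
            add f(e,g')(z_e - z_g) to the objective
    end loop
    Offer each bidder, in slot order, the units with z_e = 1
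end
```

**Fig. 1.** The algorithm

## 3 Obtaining Plans

Fix a bidder, drop the index $i$, and scale his budget to 1. His variables $y_C$ form a probability distribution on bundles, with any missing probability placed on the empty bundle. In particular $V\le1$.

### 3.1 The Bid Profile

Sort the items by nonincreasing bid. Give them consecutive intervals of $[0,\infty)$, closed on the left and open on the right, of lengths $\bar x_j$. Let $s(t)$ be the bid on the item covering $t$, and let $s(t)=0$ beyond the last item. For any function $w$ with $w(0)=0$,

$$\int_0^\infty w(s(t))\,dt=\mathbf E\Big[\sum_jC_j\,w(b_j)\Big]. \tag{4}$$

In particular $\int s=V$. We say that two bids $h\ge h'$ *clash* if $h'>1/3$ and $h+h'>1$.

**Lemma 2.** *We have $s(1)\le1/2$ and $s(2)\le1/3$. If $0\le u\le u'$, $u'\ge1$ and $u+u'\ge2$, then $s(u)$ and $s(u')$ do not clash.*

*Proof.* If $s(t)>0$, the set where $s\ge s(t)$ has length strictly greater than $t$. A bundle has at most one unit above $1/2$ and at most two above $1/3$. The first claim now follows from (4).

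Suppose that $s(u)$ and $s(u')$ clash, and put $\theta=s(u')\in(1/3,1/2]$. The sets $\{s\ge\theta\}$ and $\{s>1-\theta\}$ have lengths greater than $u'$ and $u$, so their lengths add up to more than 2. On the other hand, a bundle has at most two units of bid at least $\theta$, and it has exactly one if it contains a unit above $1-\theta$. By (4), the two lengths add up to at most 2, a contradiction. ∎

### 3.2 The Slots and the Link

Let $\beta\le1$ be the length of $\{s\ge2/3\}$, and put

$$\delta^*=\frac{1-\beta}2,\qquad\Phi(t)=\sum_{k\ge1}s(k+t).$$

The function $\Phi$ is a nonincreasing, right-continuous step function. Let $\delta$ be the smallest number in $[0,\delta^*]$ with $\Phi(\delta)\le2/3$. If there is none, let $\delta=\delta^*$.

We discard the interval $[\beta,\beta+\delta)$, whose value is $\Delta=\int_\beta^{\beta+\delta}s$. The slots are

$$S_0=[0,\beta)\cup[\beta+\delta,1+\delta),\qquad S_k=[k+\delta,\,k+1+\delta)\quad(k\ge1).$$

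They continue until the items are exhausted, and at least up to $S_2$. In an outcome, $h_k$ denotes the bid on the piece chosen from $S_k$. It is 0 for an empty piece or beyond the last slot.

**Lemma 3.** *There are numbers $c_1\ge c_2\ge\cdots\ge0$, with $c_1\le1/2$, such that $h_{k-1}\ge c_k\ge h_k$ in every outcome. Their sum $A$ satisfies one of the following:*

1. *$\delta=0$ and $A\le2/3$;*
2. *$A=2/3$;*
3. *$\delta=\delta^*$ and $A>2/3$.*

*Proof.* Any $c_k$ between $s(k+\delta)$ and the left limit of $s$ at $k+\delta$ separates $h_{k-1}$ from $h_k$. If $\delta=0$ or $\Phi(\delta)>2/3$, take $c_k=s(k+\delta)$. Otherwise $\Phi(\delta)\le2/3$ and the left limit of $\Phi$ at $\delta$ exceeds $2/3$. A common convex combination of the values and the left limits then gives $A=2/3$. In each case $c_1\le s(1)\le1/2$. ∎

Call the points of $S_0$ *heads* and those of $S_1$ *tails*. The link assigns a partner to each head as follows.

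| Head $u$ | Kind | Partner |
|---|---|---|
| $[0,\beta)$ | big | $2-u$ |
| $[\beta+\delta,1-\delta)$ | middle | $2-u$ |
| $[1-\delta,1)$ | safe | $u+1-\beta$ |
| $[1,1+\delta)$ | safe | $u+1$ |

Apart from endpoints, this is a length-preserving bijection from $S_0$ to $S_1$. The partners of the safe heads are called *spare* tails. They fill $[2-\beta-\delta,\,2-\beta)\cup[2,\,2+\delta)$.

Lemma 2 gives three facts.

- **(L1)** A safe head clashes with no tail.
- **(L2)** A spare tail clashes only with big heads.
- **(L3)** No head clashes with its own partner. Hence the partner of a big head has bid at most $1/3$.

To obtain the pieces, cut all slots at item boundaries. Cut $S_0$ and $S_1$ also at the ends of the ranges above, and at the points linked to cuts. We identify a piece with its midpoint.

### 3.3 Scores

For an outcome, let $L=\sum_kh_k$ be the total offered and $\ell=L-v$ the total skipped. The unit $h_0$ is always kept, so Lemma 3 gives $L\ge A$ and $\ell\le A$. For a parameter $\lambda\in[0,2/3]$, define the *score*

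$$\psi=v-\tfrac23-\lambda(L-1)=(1-\lambda)v-\lambda\ell+\lambda-\tfrac23 .$$

If nothing is skipped, then $v\ge A$, and so

$$\psi\ge A-\tfrac23+\lambda(1-A). \tag{5}$$

If $h_k$ is skipped, then $v>1-h_k$, and so

$$\psi\ge\tfrac13-h_k-\lambda(\ell-h_k). \tag{6}$$

A function of the outcome is *separable* if it has the form $\chi=\sum_k\chi_k(e_k)$. Its *mean* is $\sum_k\sum_{e\in S_k}|e|\,\chi_k(e)$. For example, $L$ is separable with mean $V-\Delta$.

**Lemma 4.** *Suppose that $\psi\ge\chi+f(e_0,e_1)$ in every outcome, where $\chi$ is separable with mean at least $\lambda\Delta$ and $f$ satisfies (P3). Then the plan has a certificate.*

*Proof.* Take for $\omega$ the terms of the separable function $\frac23+\lambda(L-1)+\chi$. Then (P1) holds. The mean of this function is at least $\frac23-\lambda(1-V)$, which is at least $\frac23V$ because $V\le1$ and $\lambda\le\frac23$. ∎

It remains to choose $\lambda$, $\chi$ and $f$. There are four cases.

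**Case 1: $A>2/3$, or $A=2/3$ and $c_1\le1/3$.** Take $\lambda=0$ and $\chi=f=0$. We must show that $v\ge2/3$, which is clear if the head is big.

Otherwise $h_0$ and $h_1$ do not clash. This is immediate if $c_1\le1/3$. If $A>2/3$, then $\delta=\delta^*$, so there are no middle heads and (L1) applies. Since $h_k\le s(2)\le1/3$ for $k\ge2$, every skipped unit has bid at most $1/3$. Thus $v>2/3$ if some unit is skipped, and $v=L\ge A\ge2/3$ if none is.

### 3.4 Large Bids in the Second Slot

**Case 2: $A\le2/3$ and $c_1>1/3$.** This is the only case that uses the link. Put

$$\mu=c_1-\tfrac13,\qquad B=A-c_1,\qquad\lambda=\frac{1/3-B}{1-A}.$$

Since $A\le2/3$, we have $1/3-B\ge\mu>0$. The inequality $\lambda\le2/3$ is equivalent to $2c_1\le1+B$, which holds. Write $r^+=\max(r,0)$, and for a head $e$ and a tail $g$ define

$$\Gamma(e,g)=\begin{cases}-\lambda\,(s(g)-\frac13)^+&\text{if $e$ is big,}\\ \mu&\text{if $e$ is not big and does not clash with $g$,}\\ -\mu&\text{otherwise.}\end{cases}$$

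Note that $\Gamma\ge-\mu$ always.

**Lemma 5.** *Every outcome satisfies $\psi\ge\Gamma(e_0,e_1)$.*

*Proof.* Suppose first that $h_1$ is kept. If nothing is skipped, (5) gives $\psi\ge A-\frac23+\frac13-B=\mu$. Otherwise $\ell\le B$, and (6) gives $\psi\ge\frac13-B\ge\mu$. Since $\Gamma\le\mu$, the claim holds.

Now suppose that $h_1$ is skipped. Then the head is big or it clashes with the tail.

- If a later unit is also skipped, then $\ell\le h_1+B$. Applying (6) to that unit gives
$$\psi\ge\tfrac13-B-\lambda h_1=\lambda(1-A-h_1)\ge\lambda(\tfrac13-h_1).$$
This is at least $-\lambda(h_1-\frac13)^+\ge-\mu$, which suffices for either kind of head.
- If only $h_1$ is skipped and the head is big, then $v\ge2/3$ and $\ell=h_1$. Hence $\psi\ge\lambda(\frac13-h_1)$.
- If only $h_1$ is skipped and the head is not big, (6) gives $\psi\ge\frac13-h_1\ge-\mu$. ∎

Define $\varphi(g)=\mu-\lambda(s(g)-\frac13)^+$ for a spare tail $g$, and $\varphi(g)=0$ for any other tail. We take

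$$\chi=\varphi(e_1),\qquad f(e,g)=\Gamma(e,g)-\varphi(g).$$

By Lemma 5, $\psi\ge\chi+f$.

**Lemma 6.** *The function $f$ satisfies (P3), and $\chi$ has mean at least $\lambda\Delta$.*

*Proof.* Let $(e,g)$ and $(e',g')$ be pairs with $e\le e'$. We must show that

$$\Gamma(e,g')+\Gamma(e',g)\ge\varphi(g)+\varphi(g'). \tag{7}$$

If $e'$ is big, so is $e$, and all four terms vanish by (L3). Otherwise $\Gamma(e',g)=\mu$, because $s(e')\le s(e)$ and $e$ does not clash with $g$. Three possibilities remain.

- If $e'$ is a middle head, the right side of (7) is 0, and $\Gamma(e,g')\ge-\mu$.
- If $e'$ is safe and $e$ is big, both sides equal $\varphi(g')$.
- If $e'$ is safe and $e$ is not big, the left side is $2\mu$ by (L2), and $\varphi\le\mu$.

This proves (P3).

If $\delta=0$, both the mean of $\chi$ and $\Delta$ are zero. Otherwise $A=2/3$ by Lemma 3, and so $\lambda=3\mu$. A discarded point $u\in[\beta,\beta+\delta)$ has $s(u)<2/3$, and $s(u)$ does not clash with $s(2-u)$. Therefore $(s(2-u)-\frac13)^+\le\frac23-s(u)$. The spare tails have total length $2\delta$, and those beyond 2 have bids at most $1/3$. Hence the mean of $\chi$ is

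$$2\delta\mu-\lambda\int_\beta^{\beta+\delta}\big(s(2-u)-\tfrac13\big)^+du\ \ge\ 2\delta\mu-\lambda\big(\tfrac23\delta-\Delta\big)=\lambda\Delta .\qquad∎$$

### 3.5 Small Bids in the Third Slot

In the two remaining cases $A<2/3$ and $c_1\le1/3$. By Lemma 3, $\delta=\Delta=0$. We take $f=0$ in both.

**Case 3: $A<2/3$, $c_1\le1/3$ and $c_2\le1/4$.** Take $\lambda=(2/3-A)/(1-A)$ and $\chi=0$.

If nothing is skipped, $\psi\ge0$ by (5). If only $h_1$ is skipped, $\psi\ge\frac13-h_1\ge0$ by (6). If a later unit is skipped, then $v>3/4$ and $\ell\le A$, so

$$\psi\ge\tfrac1{12}-\lambda\big(A-\tfrac14\big)=\frac{(A-1/2)^2}{1-A}\ge0 .$$

### 3.6 Medium Bids in the Third Slot

**Case 4: $A<2/3$ and $1/4<c_2\le c_1\le1/3$.** Here one head can exclude both $h_1$ and $h_2$. We need a bound on how often this can happen. For $1/4<\theta<c_2$, give a unit of bid $b$ the weight

$$w_\theta(b)=[b>\theta]+\tfrac12[b>1-2\theta]+\tfrac12[b\ge2\theta]+[b>1-\theta],$$

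where a bracket is 1 if its condition holds and 0 otherwise. The four thresholds are in increasing order.

**Lemma 7.** *Every bundle has total weight at most 3.*

*Proof.* Consider the weight of its largest unit.

- If it is 3, the other units total less than $\theta$ and have weight 0.
- If it is 2, the others total at most $1-2\theta<2\theta$. At most one of them has positive weight, and that weight is 1.
- If it is $3/2$, the others total less than $2\theta$. At most one of them has positive weight, and that weight is at most $3/2$.
- If it is at most 1, at most three units have positive weight, since $\theta>1/4$. ∎

Define the separable function

$$Z_\theta=[h_2>\theta]+\tfrac12[h_0>1-2\theta]+\tfrac12[h_0\ge2\theta]+[h_0>1-\theta].$$

Since $h_0\ge h_1\ge c_2>\theta$, every outcome has total weight at least $2+Z_\theta$. By (4) and Lemma 7, the mean of $Z_\theta$ is at most 1. Put $\eta=c_2-\frac14$, and take

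$$\lambda=\frac{c_2}{3c_1},\qquad\chi=\frac43\int_{1/4}^{c_2}(1-Z_\theta)\,d\theta .$$

Then $\chi$ is separable and has nonnegative mean. Also $\chi\le\frac43\eta$ in every outcome.

**Lemma 8.** *Every outcome satisfies $\psi\ge\chi$.*

*Proof.* We go through the possible sets of skipped units.

*Nothing is skipped.* The right side of (5) increases with $A$, and $A\ge c_1+c_2$. Hence

$$\psi\ge c_1+c_2-\tfrac23+\lambda(1-c_1-c_2)=\tfrac43\eta+\frac{(c_1-c_2)(3c_1+c_2-1)}{3c_1}\ge\tfrac43\eta .$$

*Some $h_k$ with $k\ge3$ is skipped.* The units after $h_2$ total at most $A-c_1-c_2<\frac23-c_1-c_2$. Also $\lambda(h_1+h_2)\le\frac23c_2$. By (6),

$$\psi\ge c_1+c_2-\tfrac13-\tfrac23c_2\ge\tfrac43\eta .$$

*Only $h_1$ is skipped.* Then $h_0>2/3$, so $Z_\theta\ge1$ for all $\theta$ and $\chi\le0$. By (6), $\psi\ge\frac13-h_1\ge0$.

*Only $h_2$ is skipped.* Then $h_0>1-c_1-h_2$. We have $Z_\theta\ge1$ for $\theta<h_2$, and $Z_\theta\ge\frac12$ for $\theta\ge(c_1+h_2)/2$. Since $\theta<c_1$ throughout,

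$$\chi\le\frac43\Big(\frac{c_1-h_2}2+\frac{c_1-h_2}4\Big)=c_1-h_2\le\tfrac13-h_2\le\psi ,$$

where the last step is (6).

*Exactly $h_1$ and $h_2$ are skipped.* Then $h_0>1-h_2\ge2/3$. For each $\theta$, either $h_2>\theta$ or $h_0>1-\theta$. Thus $Z_\theta\ge2$ and $\chi\le-\frac43\eta$. By (6), $\psi\ge\frac13-c_2-\lambda c_1=-\frac43\eta$. ∎

*Proof of Theorem 1.* The four cases are exhaustive, and Lemma 4 applies in each.

The function $\Phi$ has at most $M$ jumps in $[0,1)$. It is evaluated by counting the points $k+t$ in the interval of each item. Hence $\delta$, $A$, $c_1$ and $c_2$ can be computed in polynomial time.

The first three slots have $O(M)$ pieces. A later slot has more than one piece only if it contains an item boundary, and on later slots $\omega$ is just $\lambda$ times the bid. All other numbers are given by the explicit rational formulas above. ∎

## 4 Correctness and Performance

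We first show that the loop of Figure 1 can only stop at an integer solution.

**Lemma 9.** *Let $z$ be a vertex of LP2 whose zero pieces have been deleted. If every remaining link has at least three pairs, then $z$ is integral.*

*Proof.* Call a slot *open* if it has at least two pieces. Pieces of open slots have fractional values, and all other pieces have value 1. Suppose that there are $k>0$ open slots.

Consider the perturbations of $z$ on the open slots that preserve the slot equations and the link equations. An unlinked open slot contributes at least one dimension. Two linked slots with $n\ge3$ pairs contribute $n-1\ge2$ dimensions. These perturbations therefore form a space of dimension at least $k$.

Let $\mathcal T$ consist of the set of all pieces and the sets whose capacity constraints are tight. This family is laminar, and each member has an integer $z$-value. From each member remove its proper subsets in $\mathcal T$, and call what remains a *class*. The classes partition the pieces and have integer values. Hence, in any class that meets an open slot, the fractional pieces have total value at least 1. All fractional pieces together have value $k$, so there are at most $k$ such classes.

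Require the perturbation to sum to zero on each of these classes. This gives at most $k$ equations, and their sum already follows from the slot equations. So there is a nonzero solution $d$. It preserves every tight constraint, and therefore both $z+\gamma d$ and $z-\gamma d$ are feasible for small $\gamma>0$. This contradicts the choice of $z$ as a vertex. ∎

The algorithm maintains the following invariants.

**Invariant 1.** *The current LP2 has a feasible solution of value at least $\frac23\sum_iV_i$.*

**Invariant 2.** *Every integer solution of the current LP2 yields a revenue that is at least its objective value.*

**Lemma 10.** *Invariants 1 and 2 hold at every visit to step* **s1**.

*Proof.* Initially $z_e=|e|$ is feasible, because $\bar x$ satisfies (1) and $\bar x_{i,j}\le q_{i,j}$. By (P2), its value is at least $\frac23\sum_iV_i$. The optimal solution found in step **s1** remains feasible after steps **s2** and **s3**. The term added in step **s4** vanishes at this solution, since $z_e=z_g$. This proves Invariant 1.

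An integer solution determines an outcome for each bidder. By (P1), Invariant 2 follows if, for every bidder, $f(e_0,e_1)$ is at least the term added for him in step **s4**. We take this term to be zero if none was added.

If his link is intact, or was broken when only one pair remained, then $(e_0,e_1)$ is a pair and $f(e_0,e_1)\ge0$. Otherwise the link was broken with two pairs $(e,g)$ and $(e',g')$, and there are four possible choices.

- At $(e,g)$ and at $(e',g')$, the added term is 0 and $f\ge0$.
- At $(e,g')$, the term equals $f(e,g')$.
- At $(e',g)$, the term is $-f(e,g')$, which is at most $f(e',g)$ by (P3). ∎

**Theorem 2.** *Any feasible solution of LP1 can be rounded, deterministically and in polynomial time, to a solution of IP1 with at least $2/3$ of its value.*

*Proof.* Every pass through the loop except the last breaks a link, so LP2 is solved at most $N+1$ times. It has polynomial size, and each added objective coefficient is a value of one of the functions $f$. By Lemma 9, the last vertex is integral. By Lemma 10, its revenue is at least $\frac23\sum_iV_i$. The capacity constraints of LP2 give (1) and (3), and the rule for keeping units gives (2). ∎

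Combining Lemma 1 with Theorem 2 gives our main result.

**Theorem 3.** *For every $\epsilon>0$, the budget-constrained auction problem without discounts (IP1) has a deterministic factor-$(3/2+\epsilon)$ approximation algorithm that runs in time polynomial in the input length and $1/\epsilon$. In particular, this holds for GAP with profits equal to sizes, and for the multiple knapsack problem with assignment restrictions and profits equal to sizes.*

## A The Integrality Gap

The integrality gap is the supremum of the ratio between the optimum of LP1 and the best integer revenue. To define it with discounts, drop the budget condition from the definition of a bundle, allow bids above the budget, and give a bundle the value $\min(D_i,b_i(C))$. In both versions, the stock constraints enter LP1 only through its linear inequalities.

The upper bound in the next lemma is the known one [4, 14, 20]. We include the argument to cover group limits.

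**Lemma 11.** *With discounts, the integrality gap is at most $4/3$.*

*Proof.* Scale a bidder's budget to 1 and cap his bids at 1, which changes no revenue. Let $V\le1$ be his contribution to LP1. Scale down his quantities $\bar x_j$ until $\sum_jb_j\bar x_j=V$. Form the slots with $\delta=0$, and put $A=\sum_{k\ge1}s(k)$.

Every outcome has $A\le L\le A+1$, so $A\le V$. If the bidder keeps all units, concavity shows that he pays

$$\min(1,L)\ge A+(1-A)(L-A).$$

The right side is separable, with mean $V-A(V-A)\ge V-V^2/4\ge\frac34V$. This gives (P1)–(P3) with $f=0$ and with $3/4$ in place of $2/3$. The rounding of Section 4 then applies unchanged. ∎

**Theorem 4.** *When laminar group limits are allowed, the integrality gap of LP1 is exactly $3/2$ without discounts and exactly $4/3$ with discounts. With neither group limits nor discounts, it lies between $5/4$ and $3/2$.*

*Proof.* The upper bounds are Theorem 2 and Lemma 11. In the examples below, all stocks and quantity limits are 1.

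Take two bidders with budget 1, who both bid $h$ on a common item. Each also bids $1/2$ on two items of his own, and these two items form a group with limit 1. In LP1, give each bidder the common item with weight $1/2$ and his own two items together with weight $1/2$. This solution has value $1+h$.

- Without discounts, let $h=1/2+\gamma$ for small $\gamma>0$. No bidder can buy two items, so the best revenue is $1+\gamma$. The ratio tends to $3/2$ as $\gamma\to0$.
- With discounts, let $h=1$. The bidder who does not get the common item pays at most $1/2$, so the best revenue is $3/2$. The ratio is $4/3$.

For the last claim we use a three-item example of the kind given for GAP in [7]. The first bidder has budget 1 and bids $1/2+\gamma$, $1/2$ and $1/2$. The second has budget $1/2$ and bids $1/2$ on each of the last two items.

Give the first bidder the first item with weight $1/2$, and the last two together with weight $1/2$. Give the second bidder each of the last two items with weight $1/2$. This solution has value $5/4+\gamma/2$. An integer solution sells at most two items, and so earns at most $1+\gamma$. The ratio tends to $5/4$. ∎
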